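# Learning to Help from a Stale Server

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning to Help (L2H), a rejector decides when a fixed client model should consult a server. The stage-switching algorithms of Wu et al. (2025) train the rejector on one bit per sample, which records whether the server is correct. This bit is computed either from an outdated copy of the server or just after the server has been updated on the same sample. We ask how often it is wrong.

Consider a smooth $K$-class server trained by stochastic gradient descent (SGD), with step size $\gamma$ on its weights and $\lambda\gamma$ on its output biases, and with scores that are $G$-Lipschitz in the weights. The answer changes at
$$\lambda^*=G^2\,\frac{(K-2)^2}{K(K-1)}.$$
Above $\lambda^*$, synchronizing every $S$ rounds corrupts an $O(\sqrt{\gamma S})$ fraction of the bits, apart from a transient term, and this order is optimal. The bound holds for every data distribution and dimension, with no margin assumption. Below $\lambda^*$, a constant fraction can be wrong, even under full synchronization. Since $\lambda^*=0$ for two classes, this failure is specific to multi-class problems.

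## 1 Introduction

A device whose model cannot be retrained can still improve by sending some inputs to a server. L2H trains the server together with the rejector that selects these inputs. In the multi-class method of Wu et al. (2025), the server runs SGD on the cross-entropy. The rejector's loss depends on the server only through the *correctness bit* $\mathbf 1_{e(x)=y}$. This bit can misrepresent the current server in two ways:

- **Stale bits.** Under Intermittent Availability (IA), the bit comes from a copy that is refreshed every $S$ rounds.
- **Post-update bits.** Under Pay-Per-Request (PPR), the server first takes a step on $(x_t,y_t)$ and is then scored on $(x_t,y_t)$.

Wu et al. observe in experiments that increasing $S$ does little harm, but they give no bound. Smoothness arguments do not supply one, because an arbitrarily small step can flip the bit of a nearly tied sample. One could assume that near-ties are rare. However, a misspecified server can have ties where the true class probabilities are far apart, so this would be an assumption on the algorithm's own trajectory.

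We show that SGD makes near-ties rare by itself, provided that the output biases learn fast enough (Theorem 3.1). This bounds both kinds of error (Theorem 3.2), with the optimal dependence on $\gamma S$ (Theorem 3.3). For $n$ samples and the usual step size $\gamma=n^{-1/2}$, the error from staleness vanishes in the worst case exactly when $S=o(\sqrt n)$.

We also show that the threshold on the bias rate is sharp (Theorem 3.4). Plain SGD, for which $\lambda=1$, is always above it for two classes. For three classes it is below the threshold as soon as $G^2>6$.

### Related works

**Learning to Help and Learning to Defer.** The consistency analysis of Wu et al. (2025) concerns population minimizers over all measurable functions and does not address the iterates. Duy et al. (2026) and Mou et al. (2026) study deferral to experts whose reliability changes for external reasons. Here the change is caused by training, and our task is to bound it.

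**Prediction churn.** The closest results concern disagreement between successive models. Milani Fard et al. (2016) and Watson-Daniels et al. (2024) use algorithmic stability to bound a smoothed churn, and these bounds diverge as the smoothing is removed. Bhojanapalli et al. (2021) bound churn in terms of the confidence of the trained models. Toneva et al. (2019) count changes of correctness along SGD empirically. We bound the unsmoothed indicator and prove the required statement about confidence. We know of no earlier distribution-free bound of this kind for SGD on smooth networks.

**Delayed optimization.** Analyses of asynchronous SGD (Agarwal and Duchi, 2011; Lian et al., 2015) need the gradient to be Lipschitz in the delayed parameters. The rejector's gradient is discontinuous in the server's parameters.

**Anti-concentration.** Distribution-free stability of the 0-1 loss is classical for nearest-neighbor rules (Devroye and Wagner, 1979). Devroye et al. (2013) limit changes of the leading expert by injecting random walks, whereas we inject no noise. One step of our proof is the antichain argument of Erdős (1945), combined with a Bernoulli decomposition as in Aizenman et al. (2009). The new step is to show that the data supply the variation this argument needs, and to determine when they do.

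## 2 Problem formulation

Samples $z_t=(x_t,y_t)\in\mathcal X\times[K]$, for $t\le n$, are drawn i.i.d. from $\mathcal D$. Let $Z=(X,Y)$ be an independent test sample, and let $\mathcal F_t$ be generated by $z_1,\dots,z_t$.

The client $m$ is fixed. A local answer costs $\mathbf 1_{m(x)\ne y}$, and a remote answer costs $c_e+c_1\mathbf 1_{e(x)\ne y}$. We write $R(r,e)$ for the expected cost under a rejector $r$. We assume $c_e<1<c_e+c_1$, which is needed only for the lower bounds on risk.

### 2.1 Stage-switching training

The server predicts the class with the largest score
$$e_i(x)=h_i(w,x)+b_i,$$
and breaks ties by a fixed rule. We call it **$(G,\beta)$-smooth** if, for all $i$ and $x$, the gradient $\nabla_w h_i(\cdot,x)$ has norm at most $G$ and is $\beta$-Lipschitz. The dimension of $w$ is arbitrary, and convexity is not required. A **linear head** is the special case $h_i=\langle w_i,\phi(x)\rangle$ with $\|\phi(x)\|\le G$.

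Let $p_i$ be the softmax probabilities of the scores, and let $L_1=-\ln p_y$. The server updates
$$w\leftarrow w-\gamma\nabla_wL_1,\qquad b\leftarrow b-\lambda\gamma\nabla_bL_1,\qquad 0<\gamma\le1,\quad\lambda>0 .$$
This is ordinary SGD in the coordinates $\theta=(w,b/\sqrt\lambda)$. We write $\theta_t$ and $e^t$ for the parameters and classifier after round $t$. We set $F(\theta)=\mathbb E L_1$ and assume $F(\theta_0)<\infty$.

Let $\chi(\theta,z)$ be the correctness bit. The rejector has scores $r_1$ (local) and $r_2$ (remote), and runs SGD on
$$L_2=-(1-c_e-c_1+c_1\chi)\ln\frac{\exp r_2}{\exp r_1+\exp r_2}-\mathbf 1_{m(x)=y}\ln\frac{\exp r_1}{\exp r_1+\exp r_2}.$$
In round $t$ it uses $\chi(\theta_{\sigma(t)},z_t)$, where $\sigma(t)$ is the last of $1,S+1,2S+1,\dots$ not exceeding $t$. The case $S=1$ is Algorithm 1 of Wu et al., and $S>1$ is their Algorithm 2.

### 2.2 Errors in the correctness bit

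The two kinds of error are
$$\mathrm{Stale}(S)=\frac1n\sum_{t=1}^n P\big[\chi(\theta_{\sigma(t)},Z)\ne\chi(\theta_t,Z)\big],\qquad
\mathrm{Post}=\frac1n\sum_{t=1}^n P\big[\chi(\theta_t,z_t)\ne\chi(\theta_{t-1},z_t)\big].$$
We also measure the unavoidable cost of staleness,
$$\mathrm{Reg}(S)=\inf_{(r^t)}\frac1n\sum_{t=1}^n\mathbb E\Big[R(r^t,e^t)-\inf_rR(r,e^t)\Big].$$
Here $r^t$ may be any rejector chosen with knowledge of $\mathcal D$ and $\mathcal F_{\sigma(t)}$.

Replacing one server by another changes every rejector's risk by at most $c_1$ times the probability that their bits differ. Choosing the best rejector for the stored copy therefore gives
$$\mathrm{Reg}(S)\le2c_1\,\mathrm{Stale}(S).$$

## 3 Reliability of the correctness bit

Our upper bounds apply to $(G,\beta)$-smooth servers under the condition
$$\lambda>\lambda^*=G^2\frac{(K-2)^2}{K(K-1)},\qquad\text{or the server is a linear head.}\tag{A}$$
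Unless stated otherwise, constants depend only on $K,G,\beta,\lambda$ and the costs.

### 3.1 A margin condition created by SGD

Let $M(\theta,z)=e_y(x)-\max_{i\ne y}e_i(x)$ be the margin.

**Theorem 3.1.** *Under (A), there are constants $\kappa,C>0$ with the following property. If $\|\nabla F(\theta_0)\|\le\kappa$ and $J=\lfloor\kappa/\gamma\rfloor$, then*
$$P\big[\,|M(\theta_J,Z)|\le\tau\,\big]\le\frac{C\tau}{\sqrt\gamma}\qquad\text{for all }\tau\ge\gamma .$$

The proof is given in Appendix A. Its idea is that a large group of tied samples breaks its own tie. Each member that arrives in training moves the biases in favor of the other members, and the number of arrivals is random.

With two classes, the weights reinforce this movement on average. With more classes, lowering the scores of the remaining classes can move the weights against it. The quantity $\lambda^*$ is the largest possible opposing effect.

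### 3.2 Upper and lower bounds on the error

**Theorem 3.2.** *Under (A), for every distribution, initialization, $n$ and $S$,*
$$\mathrm{Stale}(S)\le C\Big(\sqrt{\gamma S}+\frac{S(1+F(\theta_0))}{\gamma n}\Big),\qquad
\mathrm{Post}\le C\Big(\sqrt\gamma+\frac{1+F(\theta_0)}{\gamma n}\Big).$$
*The second bound also holds for $\frac1n\sum_tP[\chi(\theta_t,Z)\ne\chi(\theta_{t-1},Z)]$.*

The proof is given in Appendix B. If $\gamma\ge n^{-1/2}$ and the initial loss is bounded, the two bounds become $O(\sqrt{\gamma S})$ and $O(\sqrt\gamma)$. No rejector working from the last synchronization can improve the order of the first.

**Theorem 3.3.** *For every $K\ge2$ and $\lambda>0$ there is $c>0$ with the following property. Whenever $\gamma\le c$ and $2\le S\le n$, there is an instance with a $(0,0)$-smooth server and $F(\theta_0)\le1/c$ on which*
$$\mathrm{Stale}(S),\ \mathrm{Reg}(S)\ \ge\ c\min\{1,\sqrt{\gamma S}\}.$$

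The proof is given in Appendix C.

### 3.3 Sharpness of the multi-class threshold

**Theorem 3.4.** *Let $K\ge3$ and $0<\lambda<\lambda^*$. There are $\beta,c>0$ such that the following statements hold with $\gamma=n^{-1/2}$, for instances with a $(G,\beta)$-smooth server and $F(\theta_0)\le1/c$.*

*(a) For all large $n$, there is an instance with $\mathrm{Post}\ge c$.*

*(b) For each $a\in(1/4,1/2)$ and all large $n$, there is an instance with three weights on which $\mathrm{Stale}(S),\mathrm{Reg}(S)\ge c$ for $S=\lceil n^a\rceil$.*

The proof is given in Appendix D. Under (A), all these quantities would tend to zero. In the construction, the weights cancel the movement of the biases so accurately that a score difference stays within $\gamma^{3/2-o(1)}$ of zero throughout training, although each step has size of order $\gamma$.

## 4 Consequences for the training algorithms

The bit bounds also give a convergence guarantee for the rejector, whose objective changes discontinuously as the server learns. Let $\varphi$ denote its parameters. Let $\Phi(\varphi,\theta)=\mathbb EL_2$, computed with the bit $\chi(\theta,Z)$.

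**Proposition 4.1.** *Assume (A). Suppose that $r_1-r_2$ and its gradient in $\varphi$ are bounded, and that this gradient is Lipschitz, uniformly in $x$. With $\gamma=n^{-1/2}$, rejector step size $n^{-1/8}$, and $S\le\sqrt n$,*
$$\frac1n\sum_{t<n}\mathbb E\|\nabla_\varphi\Phi(\varphi_t,\theta_t)\|^2\le C'\big(n^{-1/8}+\sqrt S\,n^{-1/4}\big),$$
*where $C'$ also depends on these bounds and on $F(\theta_0)$.*

The proof is given in Appendix E. It allows the first weight in $L_2$ to be negative. We do not claim that this rate is optimal.

**Pay-Per-Request (PPR).** Under (A), scoring the server after its update is harmless in every dimension. In Theorem 3.4(a), the rejector is instead told that the server is always right on a subpopulation where it is almost always wrong. Computing the bit before the update removes this error.

**Intermittent Availability (IA).** Under (A) and after the transient, an excess risk of $\epsilon$ permits an interval $S$ of order $\epsilon^2/\gamma$, and in the worst case no more. Since $\lambda^*<G^2$, the choice $\lambda=G^2$ secures this for every $K$. A linear head on frozen features needs no adjustment.

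## 5 Conclusion

The correctness bits of a stale server obey a distribution-free $\sqrt{\gamma S}$ law when the bias rate exceeds an explicit threshold. The law can fail below that threshold, which is positive only for three or more classes.

The analysis covers one-pass SGD with a constant step size and globally smooth scores, so it excludes ReLU networks. The lower bounds are worst-case statements whose instances depend on the step size. We leave open the boundary case $\lambda=\lambda^*$, the best dependence of the constants on $K$, and staleness below the threshold for $S\le n^{1/4}$.

## A Proof of Theorem 3.1

Gradients are taken in $\theta$. Put $B=2\sqrt{G^2+\lambda}$. All score differences and margins are $B$-Lipschitz. The update direction
$$g_z=-\nabla L_1=\sum_ip_i\nabla(e_y-e_i)$$
has norm at most $B$. Both $g_z$ and the gradients of score differences are $L$-Lipschitz for some constant $L$. In Steps 1 and 2, everything is evaluated at $\theta_0$.

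**Step 1: tied samples are aligned on average.** Fix classes $y\ne j$ and a small constant $\eta>0$. Let $T_{yj}$ be the set of samples with label $y$ for which both $e_y$ and $e_j$ are within $\eta$ of the largest score. On this set, $|p_y-p_j|\le\eta$ and $p_y\ge\exp(-\eta)/K$.

Split $T_{yj}$ into at most $\lceil1/\eta\rceil$ cells, on each of which $p_y$ varies by at most $\eta$. Each cell has a number $p\in[1/K,1/2]$ such that $p_y$ and $p_j$ are within $3\eta$ of $p$ throughout the cell.

Write $v_z=\nabla(e_y-e_j)(x)$. We claim that, for suitable constants $\eta,\alpha>0$, every subset $A$ of a cell with positive mass satisfies
$$\mathbb E\langle v_z,g_{z'}\rangle\ge8\alpha\qquad\text{for independent }z,z'\sim\mathcal D(\cdot\mid A).\tag{1}$$

The left side is $\langle\mathbb Ev_z,\mathbb Eg_{z'}\rangle$. The bias coordinates contribute $\lambda\,\mathbb E(1-p_y+p_j)=\lambda+O(\eta)$.

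For the weight coordinates, let $a_i=\mathbb E\nabla_wh_i$ and $d=\|a_y-a_j\|$. Up to $O(\eta)$, the weight part of $\mathbb Eg_{z'}$ is
$$(1-p)a_y-pa_j-\xi=(1-p)(a_y-a_j)+(1-2p)a_j-\xi,$$
where $\xi$ collects the other classes and $\|\xi\|\le(1-2p)G$. Its inner product with $a_y-a_j$ is at least
$$(1-p)d^2-2(1-2p)Gd\ \ge\ -G^2\frac{(1-2p)^2}{1-p}\ \ge\ -\lambda^*.$$
The last inequality holds because $(1-2p)^2/(1-p)$ decreases on $[1/K,1/2]$. The left side of (1) is thus at least $\lambda-\lambda^*-O(\eta)$.

For a linear head,
$$\langle v_z,g_{z'}\rangle=\big(\lambda+\langle\phi(x),\phi(x')\rangle\big)\big(1-p_y(x')+p_j(x')\big),$$
whose mean is $\lambda+\|\mathbb E\phi\|^2+O(\eta)$. In either case of (A), a sufficiently small $\eta$ gives (1).

**Step 2: two populations with different effects.** For $z$ in a cell, define
$$Q^+(z)=\{z':\langle v_z,g_{z'}\rangle\ge4\alpha\},\qquad Q^-(z)=\{z':\langle v_z,g_{z'}\rangle\le2\alpha\}.$$
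The inner products are at most $B^2$ in absolute value. Hence (1) implies $P[z'\in Q^+(z)]\ge4\alpha/B^2$ for $z,z'$ drawn from $A$.

Apply this to $A=\{z\text{ in the cell}:\mathcal D(Q^+(z))\le u\}$. It gives $4\alpha\,\mathcal D(A)/B^2\le u$ for every $u\ge0$.

For $z'\sim\mathcal D$, the mean of $\langle v_z,g_{z'}\rangle$ is $-\langle v_z,\nabla F\rangle\le B\kappa$. Requiring $B\kappa\le\alpha$ gives $\mathcal D(Q^-(z))\ge\alpha/(2\alpha+B^2)$.

Let $q(z)$ be the smaller of the masses of $Q^+(z)$ and $Q^-(z)$. We have shown that, within a cell, $\{q\le u\}$ has mass at most $Cu$. Therefore
$$\int_{T_{yj}}q(z)^{-1/2}\,d\mathcal D(z)\le C.\tag{2}$$

**Step 3: monotonicity and antichains.** Fix $z$ with $q=q(z)>0$. Since $Q^+$ and $Q^-$ are disjoint, there is a distribution $\mathcal D'$ with
$$\mathcal D=q\,\mathcal D(\cdot\mid Q^+)+q\,\mathcal D(\cdot\mid Q^-)+(1-2q)\mathcal D'.$$
Generate each of the $J$ training samples as follows. With probability $2q$, draw $z^+$ and $z^-$ from the two conditional laws and choose between them with a fair coin. Otherwise draw from $\mathcal D'$. Condition on everything except the outcomes of the $N\sim\mathrm{Bin}(J,2q)$ coins.

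Every trajectory stays within $\kappa B$ of $\theta_0$. Changing the coin in round $i$ from $-$ to $+$ changes $\theta_i$ by
$$\Delta_i=\gamma(g_{z^+}-g_{z^-})(\theta_{i-1}).$$
The later differences satisfy $\|\Delta_{t+1}-\Delta_t\|\le\gamma L\|\Delta_t\|$, so $\|\Delta_J-\Delta_i\|\le2\gamma B(\exp(L\kappa)-1)$. By the mean value theorem, the final value of $(e_y-e_j)(x)$ increases by
$$\gamma\langle v_z,(g_{z^+}-g_{z^-})(\theta_0)\rangle+O(\kappa\gamma)\ge\alpha\gamma$$
when $\kappa$ is small. This holds for all outcomes of the other coins.

The coin patterns that place the final value in a given half-open interval of length $\alpha\gamma$ therefore form an antichain. By Sperner's theorem, their probability is at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$. Also,
$$\mathbb E(N+1)^{-1}\le\frac1{2q(J+1)}\le\frac{\gamma}{2q\kappa}.$$
Jensen's inequality now gives
$$P\big[\,|(e_y-e_j)(x)|\le\tau\text{ at }\theta_J\big]\le\Big(\frac{2\tau}{\alpha\gamma}+1\Big)\sqrt{\frac\gamma{2\kappa q(z)}}.\tag{3}$$

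**Step 4: summation.** Require also $\kappa B^2\le\eta/2$. Suppose $|M(\theta_J,z)|\le\tau\le\eta/2$, and let $j$ be the best competitor of $y$ at $\theta_J$. Score differences have moved by at most $\eta/2$, so $z\in T_{yj}$ and the event in (3) occurs.

Integrate (3) using (2), and sum over $y\ne j$. This proves the theorem for $\gamma\le\tau\le\eta/2$. For $\tau>\eta/2$, it holds by taking $C\ge2/\eta$. ∎

## B Proof of Theorem 3.2

The function $F$ is nonnegative and $L$-smooth. Summing the usual descent inequality (Ghadimi and Lan, 2013) gives
$$\sum_{t<n}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{F(\theta_0)}\gamma+\frac{LB^2\gamma n}2\le C\Gamma,\qquad\Gamma:=\gamma n+\frac{1+F(\theta_0)}\gamma.\tag{4}$$

Let $E_t=\{\|\nabla F(\theta_{t-J})\|\le\kappa\}$ for $t\ge J$, and let $E_t=\emptyset$ otherwise. By Markov's inequality, $\sum_{t\le n}P(E_t^c)\le C\Gamma$. Theorem 3.1, applied conditionally on $\mathcal F_{t-J}$, gives
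$$P\big[E_t,\ |M(\theta_t,Z)|\le\tau\big]\le C\tau/\sqrt\gamma\qquad(\tau\ge\gamma).\tag{5}$$

**One step.** A step changes every margin by at most $\gamma B^2$. It can therefore flip a bit only if the preceding margin has absolute value at most $\gamma B^2$. Both $z_t$ and $Z$ are independent of $\mathcal F_{t-1}$, so (5) bounds either one-step average by $C(\sqrt\gamma+\Gamma/n)$, as required.

**A stale copy.** We may assume $\gamma S\le1$. With $\sigma=\sigma(t)$, write
$$\theta_t-\theta_\sigma=V-\gamma\sum_{i=\sigma}^{t-1}\nabla F(\theta_i).$$
The martingale term satisfies $\mathbb E[\|V\|^2\mid\mathcal F_\sigma,Z]\le\gamma^2B^2S$. By the Cauchy–Schwarz and Markov inequalities, the second term exceeds $\gamma\sqrt S$ in norm with probability at most $\sum_{i=\sigma}^{t-1}\mathbb E\|\nabla F(\theta_i)\|^2$.

If it does not, a changed bit requires
$$|M(\theta_\sigma,Z)|\le B(\gamma\sqrt S+\|V\|).$$
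Split this event according to the least integer $k\ge0$ with $\|V\|\le2^k\gamma\sqrt S$. By (5) and the conditional Chebyshev inequality, its intersection with $E_\sigma$ has probability at most
$$C\sum_{k\ge0}2^k\sqrt{\gamma S}\cdot4^{-k}=O(\sqrt{\gamma S}).$$

Each index $i$ and each synchronization time is used by at most $S$ rounds. Hence $\mathrm{Stale}(S)\le C(\sqrt{\gamma S}+S\Gamma/n)$. Since $\gamma S\le\sqrt{\gamma S}$, the result follows. ∎

## C Proof of Theorem 3.3

We first record an observation that is also used in Appendix D. Let $\mathcal X_*$ be a set of inputs with deterministic labels on which the client is wrong. Put
$$q_t=P[\chi(\theta_t,Z)=1\mid\mathcal F_{\sigma(t)},Z],\qquad U=\frac1n\sum_t\mathbb E\big[\mathbf 1_{X\in\mathcal X_*}\min\{q_t,1-q_t\}\big].$$
On $\mathcal X_*$, a request is optimal exactly when the current bit is $1$. Both the stale bit and the decision of $r^t$ are guesses of this bit based on $(\mathcal F_{\sigma(t)},Z)$. Consequently,
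$$\mathrm{Stale}(S)\ge U,\qquad\mathrm{Reg}(S)\ge\min\{1-c_e,\ c_e+c_1-1\}\,U.\tag{6}$$
By Jensen's inequality, conditioning on more of the past can only decrease $U$.

**The instance.** Let $y$ be uniform on $\{1,2\}$. Let $o$ be independent and uniform on $[-A\sqrt\gamma,A\sqrt\gamma]$, where $A$ is a large constant and $\gamma\le A^{-2}$. Set $x=(o,y)$, and let the client always be wrong. The server starts at $b=0$ and has
$$h_1=o/2,\qquad h_2=-o/2,\qquad h_i=-1\quad(i\ge3).$$

Throughout training, $b_i\le0$ for $i\ge3$ and $b_1+b_2\ge0$. The prediction is therefore decided by the sign of $s+o$, where $s=b_1-b_2$. We have
$$s_t=s_{t-1}+\lambda\gamma\big(\xi_t-\psi_t(s_{t-1}+o_t)\big),\qquad\psi_t(u)=\frac{2\sinh(u/2)}{2\cosh(u/2)+W_t}.$$
Here the $\xi_t$ are independent fair signs, and $W_t\in[0,K]$ is $\mathcal F_{t-1}$-measurable.

The function $\psi_t$ is odd, increasing and $1$-Lipschitz, with slope at least some $c_K>0$ on $[-2,2]$. Since $o$ is symmetric, $s\,\mathbb E_o\psi_t(s+o)\ge c_K\min\{s^2,1\}$. Thus
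$$\mathbb E[s_t^2\mid\mathcal F_{t-1}]\le s_{t-1}^2-2\lambda\gamma c_K\min\{s_{t-1}^2,1\}+4\lambda^2\gamma^2.\tag{7}$$
Summing (7) and choosing $A$ large gives $\sum_{t<n}P[|s_t|>A\sqrt\gamma/2]\le n/8$.

**Unpredictable bits.** Let $k=\min\{\lfloor S/2\rfloor,\lfloor c'/\gamma\rfloor\}$ for a small constant $c'$, and assume $\gamma\le c'$. At least $n/4$ rounds have $t-\sigma(t)\ge k$. In expectation, at least $n/8$ of these also have $|s_{t-k}|\le A\sqrt\gamma/2$. Condition on $\mathcal F_{t-k}$ in such a round.

By (7), the $\psi$ terms in the next $k$ steps have total expected absolute value at most $Ck\gamma^{3/2}\le C\sqrt{c'}\,\gamma\sqrt k$. For small $c'$, their sum exceeds $\lambda\gamma\sqrt k/4$ in absolute value with probability at most $1/32$.

By the Paley–Zygmund inequality and symmetry, a sum of $k$ fair signs is at least $\sqrt k/2$ with probability at least $3/32$. Hence each of the two events
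$$\pm(s_t-s_{t-k})\ge\lambda\gamma\sqrt k/4$$
has conditional probability at least $1/16$.

The test offset satisfies $|s_{t-k}+o|<\lambda\gamma\sqrt k/4$ with probability $\lambda\sqrt{\gamma k}/(4A)$. For such an offset, the two events give opposite bits. Therefore $U\ge c\sqrt{\gamma k}$, and (6) completes the proof. ∎

## D Proof of Theorem 3.4

We build a server with two nearly conserved quantities. The first is the tied score difference. The second makes one weight a copy of $b_1+b_2$, which lets the network compensate for changes in the softmax probabilities.

### D.1 Construction

Let $N=K-2$. Choose $G_0\in(0,G)$ with $\lambda<G_0^2N^2/(K(K-1))$, and put
$$A=\frac{NG_0}{N+1},\qquad W=2G_0A-A^2-\lambda,\qquad\Lambda=2\lambda+A^2.$$
Then $\lambda/A<G_0$, and
$$NW-\Lambda=\frac{N^2G_0^2}{N+1}-K\lambda>0.$$
In particular $W>0$, and $H_0:=\ln\big(\Lambda/(NW)\big)$ is negative.

The weights are $(u,v,\zeta)$, and all parameters start at zero. Hence $\sum_ib_i=0$ at all times. Let $\mathbf u_i$ be the standard basis vectors of $\mathbb R^K$. For a small constant $\varepsilon>0$, define
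$$s=b_1-b_2+Au,\qquad\mu=\varepsilon(b_1+b_2)-\lambda v,$$
$$h^0=-\frac\lambda Au\,(\mathbf u_1-\mathbf u_2)+\varepsilon v\,(\mathbf u_1+\mathbf u_2),\qquad \mathbf k=\mathbf u_2-\frac1N\sum_{i\ge3}\mathbf u_i,$$
$$\ell(u,v)=\Big(\frac A2-G_0\Big)u+\Big(\varepsilon+\frac{K\lambda}{2N\varepsilon}\Big)v.$$
Near the origin, let $H(u,v)$ be the smooth solution of the ordinary differential equation in $u$
$$A\,\partial_uH=\lambda+A^2-AG_0+\frac\Lambda N\exp(\ell-H),\qquad H(0,v)=H_0.\tag{8}$$
Its gradient at the origin is $(G_0,0)$.

For a small constant $\pi>0$, the distribution has the following inputs.

- **Two background inputs**, each of mass $(1-4\pi)/2$. They have $h=h^0\pm\varepsilon\zeta\mathbf u_1$ and a common label law $\nu$.
- **A restoring input**, of mass $\pi$ and label $1$. It has $h=h^0-\varepsilon v\mathbf k+\psi v^2\mathbf u_1$, where $\psi$ is defined by $2\psi(1-1/K)=\varepsilon^2/(KN)-\lambda/(2N)$.
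- **A tied input**, of mass $\pi$ and label $1$, on which the client is wrong. It has
$$h_1=(A-G_0)u+\varepsilon v+\tau,\qquad h_2=-G_0u+\varepsilon v,\qquad h_i=H(u,v)\quad(i\ge3).$$
- **The reflections of the last two inputs**, each of mass $\pi$. A reflection exchanges classes $1$ and $2$ in the scores and the label, replaces $u$ by $-u$, and omits $\tau$.

At the tied input, $e_1-e_2=s+\tau$. At the origin with $\tau=0$, classes $1$ and $2$ both have probability $p_*=1/(2+\Lambda/W)$ there.

The term $\tau$ depends on the part of the theorem.

- For (a), split the tied input into $n^3$ equally likely copies. Copy $j$ has an additional weight $\zeta_j$, and $\tau=\varepsilon\zeta_j-\gamma\varepsilon^2(1-p_*)/2$.
- For (b), set $\delta=\gamma\sqrt S$ and $\tau=\delta^2\sin(\zeta/\delta)$.

Choose $\varepsilon$ so small that all score gradients at the origin have norm below $G$, uniformly for large $n$. Multiply the nonaffine parts of $H$ and $\psi v^2$ by a smooth cutoff that equals one near the origin and is supported on a sufficiently small fixed ball. The server is then globally $(G,\beta)$-smooth, with $\beta$ independent of $n$. Its initial loss is bounded.

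Let $\rho=\mathbf u_y-p$ denote the residual. For small $\pi$, we can choose $\nu$ within $O(\pi)$ of uniform so that $\mathbb E\rho=0$ at the origin with $\tau=0$.

### D.2 The tie persists

Put $\omega=\sqrt\gamma\ln(1/\gamma)$.

**Lemma D.1.** *With probability $1-o(1)$, for all $t\le n$ we have $\|(b,u,v,\zeta)\|\le\omega$ and $|s|=O(\omega^3)$.*

*Proof.* Stop when the norm first exceeds $\omega$. In case (a), also stop when a copy is drawn twice, which happens with probability at most $1/n$. Before stopping, $\tau=O(\gamma)$. We compute the increments, writing $\mathbb E$ for expectation given the past. They follow from
$$\Delta b=\gamma\lambda\rho,\qquad\Delta w=\gamma\sum_i\rho_i\nabla_wh_i.$$

*Increments of $s$.* The background inputs, the restoring input and its reflection leave $s$ unchanged. At the tied input, with $P=\sum_{i\ge3}p_i$,
$$\Delta s=\gamma\big[\Lambda p_2+(\lambda+A^2-AG_0-A\,\partial_uH)P\big].$$
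Let $\bar b=-(b_1+b_2)/N$ be the mean of $b_3,\dots,b_K$. The definitions give $e_2-\bar b=\ell-s/2+K\mu/(2N\varepsilon)$. Therefore
$$\frac P{p_2}=N\exp(H-\ell+D),\qquad D=\frac s2-\frac{K\mu}{2N\varepsilon}+\ln\Big(\frac1N\sum_{i\ge3}\exp(b_i-\bar b)\Big).$$
The logarithm is $O(\omega^2)$. By (8),
$$\Delta s=\gamma\Lambda p_2(1-\exp D).$$
At the reflected input, likewise, $\Delta s=-\gamma\Lambda p_1(1-\exp(D-s))$. The probability in each formula is $p_*+O(\omega)$. With $E=|s|+|\mu|+\omega^2$, we obtain
$$|\Delta s|=O(\gamma E),\qquad\mathbb E\Delta s=-\gamma\pi\Lambda p_*s+O(\gamma\omega E).\tag{9}$$

*Increments of $\mu$.* The background inputs leave $\mu$ unchanged. At the tied input, $\Delta\mu=\gamma\lambda P\,\partial_vH$. Since $\partial_vH(0,v)=0$, its first-order term is a multiple of $u$ and cancels against that of the reflection.

At the restoring input,
$$\Delta\mu=\gamma\lambda\big(\varepsilon\langle\mathbf k,\rho\rangle-2\psi v\rho_1\big).$$
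Here $\rho_1=1-1/K+O(\omega)$ and $\langle\mathbf k,\rho\rangle=-\langle\mathbf k,e\rangle/K+O(\omega^2)$, where
$$\langle\mathbf k,e\rangle=\frac{K(\mu+\lambda v)}{2N\varepsilon}-\frac{\varepsilon v}N-\frac{b_1-b_2}2+\frac\lambda Au .$$
The last two terms cancel against the reflection. The terms in $v$ cancel by the choice of $\psi$. Thus
$$|\Delta\mu|=O(\gamma\omega),\qquad\mathbb E\Delta\mu=-\gamma\frac{\pi\lambda}N\mu+O(\gamma\omega^2).\tag{10}$$

*Increments of $b$ and $\zeta$.* Express $u$ and $v$ through $b,s,\mu$. The background scores are
$$(I+\Sigma)b\pm\varepsilon\zeta\mathbf u_1+O(|s|+|\mu|),$$
where
$$\Sigma=\frac\lambda{A^2}(\mathbf u_1-\mathbf u_2)(\mathbf u_1-\mathbf u_2)^\top+\frac{\varepsilon^2}\lambda(\mathbf u_1+\mathbf u_2)(\mathbf u_1+\mathbf u_2)^\top$$
is positive semidefinite. The softmax derivative at zero is $1/K$ times the projection onto vectors with sum zero. Hence
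$$\mathbb E\Delta b=-\gamma Tb+O(\gamma E),\qquad b^\top Tb\ge\big(\lambda/K-O(\pi)\big)\|b\|^2,\tag{11}$$
for a fixed linear map $T$ on that subspace. Fix $\pi$ so that the last coefficient is positive. Averaging the two background signs also gives
$$\mathbb E\Delta\zeta=-\gamma(1-4\pi)\varepsilon^2\frac{K-1}{K^2}\zeta+o(\gamma\omega).\tag{12}$$
In case (b), the error term includes $O(\gamma\delta)$ from $\tau$. Both $\Delta b$ and $\Delta\zeta$ are $O(\gamma)$.

*Solving the recursions.* Each of (9)–(12) has the form
$$V_t=(I-\gamma T')V_{t-1}+\gamma(\xi_t+d_t),\qquad V_0=0,\qquad\|I-\gamma T'\|\le1-c\gamma,$$
where the $\xi_t$ are martingale differences. Suppose $\|\xi_t\|\le\bar\xi$ and $\|d_t\|\le\bar d$ up to a stopping time. Unroll the recursion, and apply Azuma's inequality with a union bound over $t\le n=\gamma^{-2}$. With probability $1-o(1)$, up to and including that time,
$$\|V_t\|\le C\bar\xi\sqrt{\gamma\ln n}+C\bar d=o(\omega)\,\bar\xi+O(\bar d).$$

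First apply this to (9) and (10), using $E=O(\omega)$. It gives $s,\mu=O(\omega^2)$. We may therefore also stop if $E$ exceeds a suitable constant multiple of $\omega^2$, at a cost of $o(1)$ in probability.

Now (11) and (12) give $b,\zeta=o(\omega)$, and hence $u,v=o(\omega)$. So the norm never reaches $\omega$. Finally, a second application to (9), using $E=O(\omega^2)$, gives $s=O(\omega^3)$. ∎

### D.3 The bits fail

On the event of Lemma D.1, the classes $i\ge3$ have scores $H_0+o(1)<0$ at the tied input, while classes $1$ and $2$ have scores $o(1)$. The margin there is therefore $\tau+O(\omega^3)$.

**Part (a).** With probability $1-o(1)$, no copy is drawn twice. When copy $j$ arrives, $\zeta_j=0$ and its margin is $-\gamma\varepsilon^2(1-p_*)/2+o(\gamma)$. The update sets $\zeta_j=\gamma\varepsilon(1-p_*+o(1))$, so the margin becomes $+\gamma\varepsilon^2(1-p_*)/2+o(\gamma)$.

Every such bit flips from $0$ to $1$. Hence $\mathrm{Post}\ge\pi-o(1)$.

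**Part (b).** Since $a>1/4$, we have $\omega^3=o(\delta^2)$. Consider a round with $t-\sigma\ge S/2$, where $\sigma=\sigma(t)$. There are at least $n/3$ such rounds for large $n$.

Let $\xi_i=\pm(\mathbf 1_{y_i=1}-1/K)$ on the two background inputs, with the corresponding sign, and let $\xi_i=0$ elsewhere. These variables are i.i.d., bounded, symmetric and nondegenerate. On the event of the lemma,
$$\frac{\zeta_t}\delta=\frac{\zeta_\sigma}\delta+\frac\varepsilon{\sqrt S}\sum_{i=\sigma+1}^t\xi_i+O(\omega\sqrt S).$$
The remainder is $o(1)$ because $a<1/2$.

The normalized sum is independent of $\mathcal F_\sigma$, and its variance lies between two positive constants. By the Berry–Esseen theorem, the sine of the first two terms exceeds $1/2$ with conditional probability at least some $c'>0$, uniformly in $\zeta_\sigma$. The same holds for values below $-1/2$.

Outside an event of probability $o(1)$, these two cases force opposite bits at the tied input. Taking that input as $\mathcal X_*$ gives $U\ge\pi c'/3-o(1)$, and (6) completes the proof. ∎

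## E Proof of Proposition 4.1

Let $\eta=n^{-1/8}$ be the rejector's step size. Let $a_t$ be the probability that the bit used in round $t$ differs from $\chi(\theta_{t-1},z_t)$.

If $\sigma(t)=t$, then $a_t$ is the $t$-th summand of $\mathrm{Post}$. Otherwise, $z_t$ is independent of both $\theta_{\sigma(t)}$ and $\theta_{t-1}$, and $a_t$ is the $(t-1)$-th summand of $\mathrm{Stale}(S)$. Theorem 3.2 gives
$$\frac1n\sum_ta_t\le C'\sqrt S\,n^{-1/4},\qquad\frac1n\sum_td_t\le C'n^{-1/4},$$
where $d_t=P[\chi(\theta_t,Z)\ne\chi(\theta_{t-1},Z)]$.

For either value of the bit, $L_2$ is bounded and has a bounded Lipschitz gradient. With the bit $\chi(\theta_{t-1},z_t)$, this gradient is conditionally unbiased for $\nabla_\varphi\Phi(\varphi_{t-1},\theta_{t-1})$. Moving the server from $\theta_{t-1}$ to $\theta_t$ changes $\Phi$, uniformly in $\varphi$, by at most $C'$ times the mass of the changed bits. The descent inequality therefore yields
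$$\mathbb E\Phi(\varphi_t,\theta_t)\le\mathbb E\Phi(\varphi_{t-1},\theta_{t-1})-\eta\,\mathbb E\|\nabla_\varphi\Phi(\varphi_{t-1},\theta_{t-1})\|^2+C'(\eta^2+\eta a_t+d_t).$$
Sum over $t$ and divide by $\eta n$. The average squared gradient is at most
$$C'\Big(\frac1{\eta n}+\eta+\sqrt S\,n^{-1/4}+\frac{n^{-1/4}}\eta\Big),$$
which is the stated bound. ∎
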